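# Output Feedback with Sporadic Measurements: Controller Order Cannot Replace Holder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of a linear plant whose output is measured at gaps varying in $[T_1,T_2]$, using a continuous-time linear controller and a linear holding device with constant matrices. The customary holder has one state per output. We ask whether this is a restriction when the controller order is free, and compare it with holders that store several copies of each measurement. Finitely many copies match the stabilizing power of all linear controllers with constant flow and jump matrices. For a plant with $p$ outputs and $\kappa\ge1$ unmeasured states, and for $T_2<2T_1$, a holder with $3p+O(\varepsilon^{-(\kappa-1)/2})$ states suffices, where $\varepsilon$ is a stabilizability margin. Our main result shows that this exponent is sharp in the worst case for every $\kappa\geq2$, whatever the controller order. Hence no function of the plant order bounds the number of copies needed. For suitable plants of large order, using a single copy also reduces the tolerable $T_2$ by an arbitrarily large factor.

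## I. Introduction

### A. Background

A controller that receives sporadic measurements must decide which of its states react to a new sample. In predictor-based schemes, an estimate of the output is overwritten [2]. In impulsive observers, the state estimate is corrected along a fixed gain [3]. The two mechanisms are combined in [4]. Impulsive controllers with general jump matrices are designed in [5], through conditions that are sufficient when the matrices are required to be constant.

Merco, Ferrante, Sanfelice, and Pisu [1] place all jumps in a *general holding device*. Its state has the dimension of the output and is overwritten by each measurement. It exchanges signals with a dynamic controller whose state never jumps. Their matrix inequalities co-design the two components, with a controller of plant order.

Exact conditions are available for switched plants. Blanchini, Miani, and Mesquine [6] use polyhedral Lyapunov functions to characterize stabilizability by mode-dependent linear compensators of unrestricted order. A recent result [7] shows that state feedback for switched systems needs no memory if it may be nonlinear. These works do not address how many states must jump.

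The architecture of [1] isolates this question. A second copy of a measurement carries no new information, and the continuous controller can be made as large as desired. One might therefore expect a holder of output dimension to be enough. We show that it is not.

### B. Contribution

We let the holder store $m$ copies of the measurement, so that $m=1$ is the architecture of [1]. All controllers considered are linear and have constant matrices.

- We characterize when some $m$ achieves stabilization. For $T_2<2T_1$, we bound the holder dimension in terms of a stabilizability margin (Theorem 1).
- We prove a lower bound on the rank of the jump update that is independent of the controller order (Theorem 2). It shows that the exponent in Theorem 1 is optimal.
- We deduce that, for some fixed plant dimensions, the number of copies needed is unbounded. The ratio between the tolerable $T_2$ with many copies and with one copy is also unbounded over plants (Corollary 1).

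The existence criterion in Theorem 1 adapts the polyhedral lifting of [6]. The main novelty is Theorem 2. Its proof draws on invariant norms of the kind studied in [8], on the Hankel-rank argument of realization theory [9], and on the spectral approach to half-space lower bounds [10].

Section II states the problem. Sections III and IV give the upper and lower bounds. Section V revisits the example of [1].

### C. Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The value after a jump is $z^+$. A word $w$ is a finite, possibly empty, string of letters, and $|w|$ is its length. Integrals over the unit sphere $\mathbb S^{d-1}$ use the uniform probability measure. Positive constants $c$ may change between occurrences, and $c_d$ depends only on $d$.

## II. Problem Statement and Solution Outline

### A. System Description

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
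with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. We assume that $(A,B)$ is stabilizable, that $C$ has rank $p\geq1$, and that $\kappa:=n-p\ge1$. Given $\mathcal I=[T_1,T_2]$ with $T_1>0$, the output is available at times satisfying
$$0\le t_1\le T_2,\qquad h_k:=t_{k+1}-t_k\in\mathcal I .$$
A controller with an *$m$-fold holder* is
$$
\begin{aligned}
\dot x_c&=A_cx_c+B_c\hat y,& u&=C_cx_c+D_c\hat y,\\
\dot{\hat y}&=H\hat y+Ex_c,& \hat y^+&=\Delta_my\quad\text{at }t=t_k,
\end{aligned}\tag{2}
$$
where $\Delta_my:=(y,\dots,y)\in\mathbb R^{mp}$. The state $x_c\in\mathbb R^{n_c}$ does not jump.

A controller *stabilizes on $\mathcal I$* if the closed loop is globally exponentially stable, uniformly over the admissible sampling sequences. Let $m^\star(\mathcal I)$ be the least $m$ for which some controller (2), of any order $n_c$, does so. Set $m^\star(\mathcal I)=\infty$ if there is none.

**Problem 1.** Decide whether $m^\star(\mathcal I)<\infty$ implies $m^\star(\mathcal I)=1$. If not, determine how large $m^\star(\mathcal I)$ can be.

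### B. Outline of the Proposed Solution

If the plant state lies in $\ker C$ and the controller is at rest, a sample leaves the controller at rest. This motivates the index
$$\rho(\mathcal I):=\inf_{\|\cdot\|}\ \max\{\|e^{Ah}v\|:\ h\in\mathcal I,\ v\in\ker C,\ \|v\|=1\},\tag{3}$$
where the infimum is over all norms on $\mathbb R^n$. We call $1-\rho(\mathcal I)$ the *margin*.

The upper bound comes from approximating a nearly optimal norm by a polytope. For the lower bound, we build plants that force the closed loop to distinguish exponentially many timing patterns. Jumps of rank $r$ produce only $O(r)$ new state directions per unit of time along these patterns, however large $x_c$ is.

### C. Hybrid Modeling

A *reset controller* is a finite-dimensional system
$$\dot z=Fz,\qquad u=Kz,\qquad z^+=z+Jz+Gy\quad\text{at }t=t_k. \tag{4}$$
Its *rank* is $\operatorname{rank}[J\ \ G]$. Controller (2) is a reset controller of rank at most $mp$. With $\xi=(x,z)$, the closed loop is $\dot\xi=\mathbb A\xi$, $\xi^+=\mathbb J\xi$, where
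$$\mathbb A=\begin{bmatrix}A&BK\\0&F\end{bmatrix},\qquad \mathbb J=I+\begin{bmatrix}0&0\\GC&J\end{bmatrix}.$$
In particular,
$$e^{\mathbb At}(x,0)=(e^{At}x,0),\qquad \mathbb J(v,0)=(v,0)\quad\forall v\in\ker C. \tag{5}$$

Controller (4) stabilizes on $\mathcal I$ if and only if some norm on the closed-loop state space gives
$$\max_{h\in\mathcal I}\|e^{\mathbb Ah}\mathbb J\|<1. \tag{6}$$
Sufficiency is immediate. For necessity, stability bounds all products $\Pi_j$ of $j$ such matrices by $c\theta^j$, with $\theta<1$. Then $\|\xi\|:=\sup_{j\geq0}\sup_{\Pi_j}\theta^{-j}|\Pi_j\xi|$ satisfies (6); see [11].

The next result shows that rank and holder dimension are essentially the same resource. Its proof is in the Appendix.

**Lemma 1.** *If a reset controller of rank $r$ stabilizes on $\mathcal I$, then $m^\star(\mathcal I)\le\lceil r/p\rceil+1$.*

## III. Holder Design

**Theorem 1.** *Consider plant (1).*

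*(i) The following are equivalent: $\rho(\mathcal I)<1$; some reset controller stabilizes on $\mathcal I$; $m^\star(\mathcal I)<\infty$.*

*(ii) If $\rho(\mathcal I)<1$ and $T_2<2T_1$, then*
$$p\,m^\star(\mathcal I)\le 3p+c_\kappa\,(1-\rho(\mathcal I))^{-(\kappa-1)/2}. \tag{7}$$

*(iii) Suppose that the maximum in (3) is below one for some norm. If $\kappa=1$, or if that norm comes from an inner product, then $m=1$ and $n_c=\kappa$ suffice.*

*Proof.* If a reset controller stabilizes, restrict the norm in (6) to the vectors $(x,0)$. By (5), $\rho(\mathcal I)<1$. In view of Lemma 1, items (i) and (ii) now reduce to constructing suitable reset controllers.

**Preliminary step.** Assume $\rho(\mathcal I)<1$ and set $\theta=(1+\rho(\mathcal I))/2$. Choose a norm for which the maximum in (3) is $\rho_1<\theta$.

For $0<s<1$, every symmetric convex body in $\mathbb R^\kappa$ contains a symmetric polytope with at most $c_\kappa s^{-(\kappa-1)/2}$ vertices whose dilation by $1+s$ contains the body [12]. Apply this with $s=1-\theta$ to the dual unit ball of $\ker C$, and extend the vertex functionals by the Hahn–Banach theorem. This gives $R\in\mathbb R^{N\times n}$ with
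$$N\le c_\kappa(1-\theta)^{-(\kappa-1)/2},\qquad |Rx|_\infty\le\|x\|\ \ \forall x,\qquad |Rv|_\infty\ge\theta\|v\|\ \ \forall v\in\ker C.$$
Choose $S:\mathbb R^N\to\ker C$ with $SRv=v$ on $\ker C$. Then $I-SR=WC$ for some $W$. Put $P=I-RS$.

For each $h\in\mathcal I$, the map $Rv\mapsto Re^{Ah}v$, $v\in\ker C$, has $\infty$-norm at most $\rho_1/\theta$. Extending its rows by Hahn–Banach gives an $N\times N$ matrix $Y$ with the same bound and with $Y=Re^{Ah}S+YP$. Fix $\rho_2\in(\rho_1/\theta,1)$. The inequality
$$\|Re^{Ah}S+YP\|_\infty<\rho_2$$
is convex in $Y$ and open in $h$. A partition of unity therefore yields a continuous solution $Y(h)$ on $\mathcal I$.

Extend $Y$ continuously to $[0,\infty)$ with compact support. If $T_2<2T_1$, take $Y=0$ on $[2T_1,\infty)$. Apply the Weierstrass theorem to $e^tY(t)$ in the variable $e^{-t}$. For any $\eta>0$, this gives $\psi(t)=C_\psi e^{F_\psi t}B_\psi$, with $F_\psi$ diagonal with negative integer entries, such that
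$$\|\psi(t)-Y(t)\|_\infty\le\eta e^{-t}\qquad\forall t\ge0.$$

**Proof of (i) and (ii).** Let $A+BK_0$ be Hurwitz. Set $\vartheta=1$ if $T_2<2T_1$, and $\vartheta=0$ otherwise. Consider
$$
\begin{aligned}
&\dot{\hat x}=A\hat x+Bu,\qquad \dot\chi=F_\psi\chi,\qquad u=K_0\hat x,\\
&\hat x^+=\hat x+\omega,\qquad \chi^+=\vartheta\chi+B_\psi(C_\psi\chi+R\omega),
\end{aligned}
$$
where $\omega=W(y-C\hat x)-SC_\psi\chi$. Put $\tilde x=x-\hat x$ and $\sigma=R\tilde x+C_\psi\chi$. Then $\omega=\tilde x-S\sigma$, so
$$\tilde x^+=S\sigma,\qquad \chi^+=\vartheta\chi+B_\psi P\sigma .$$
The values $\sigma_k$ taken just before the jumps satisfy
$$\sigma_{k+1}=\big(Re^{Ah_k}S+\psi(h_k)P\big)\sigma_k+\vartheta\Big(\sum_{j<k}\psi(t_{k+1}-t_j)P\sigma_j+C_\psi e^{F_\psi t_{k+1}}\chi(0)\Big).$$
For $j<k$ we have $t_{k+1}-t_j\ge2T_1$. Hence, for both values of $\vartheta$,
$$|\sigma_{k+1}|_\infty\le\rho_2|\sigma_k|_\infty+\eta\|P\|_\infty\sum_{j\le k}e^{-(k-j)T_1}|\sigma_j|_\infty+ce^{-kT_1}|\chi(0)|.$$
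Fix $\rho_3\in(\max\{\rho_2,e^{-T_1}\},1)$, and take $\eta$ so small that
$$\rho_2+\frac{\eta\|P\|_\infty}{1-e^{-T_1}/\rho_3}<\rho_3.$$
Induction gives $|\sigma_k|_\infty\le c\rho_3^k|(\tilde x(0),\chi(0))|$. Thus $\tilde x$ and $\chi$ decay exponentially. So does $x$, since $\dot x=(A+BK_0)x-BK_0\tilde x$. This proves (i).

When $\vartheta=1$, the jump increment depends only on $(y-C\hat x,C_\psi\chi)\in\mathbb R^{p+N}$. The rank is then at most $p+N$, and Lemma 1 gives (7).

**Proof of (iii).** In both cases there is a projection $\Pi$ of norm one onto $\ker C$, by Hahn–Banach or by orthogonality. Write $\Pi=I-WC$, so that $CW=I$. Use the observer of [3], with jump $\hat x^+=\hat x+W(y-C\hat x)$, and set $u=K_0\hat x$. The post-jump error lies in $\ker C$ and is contracted by $\Pi e^{Ah_k}$, so the loop is stable. In the coordinates $x_c=\Pi\hat x$ and $\hat y=C\hat x$, this controller has the form (2) with $m=1$. ∎

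## IV. Lower Bound on the Holder Dimension

### A. Main Result

**Theorem 2.** *Let $d\ge2$ and $L\ge1$ be integers, and let $\delta\in(0,1/2)$. There exist an observable pair $(A_0,C)$ with $\dim\ker C=Ld$ and a number $\varepsilon_0>0$ with the following properties. Let $A=A_0-\varepsilon I$ with $0<\varepsilon<\varepsilon_0$, and let $(A_0,B)$ be stabilizable. Then:*

*(i) $\rho([T_1,T_2])\le e^{-\varepsilon T_1}$ whenever $0<T_1\le T_2\le L+1$;*

*(ii) every reset controller that stabilizes on $[1,1+\delta]$, whatever its order, has rank*
$$r\ge\varepsilon^{-(d-1)/2+\delta}. \tag{8}$$

**Corollary 1.**

*(i) For every integer $L\geq 1$ and every $\delta\in(0,1/2)$, there are $n$ and $p$ with the following property. For every $m$, some controllable and observable plant of these dimensions satisfies*
$$m^\star([1,1+\delta])>m,\qquad m^\star([T_1,L+1])<\infty\quad\forall\,T_1\in(0,L+1].$$

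*(ii) For every $\kappa\ge2$, the exponent $(\kappa-1)/2$ in (7) cannot be lowered, even if the constant may also depend on $n$, $p$, and $\mathcal I$.*

*Proof.* For (i), take $d=2$, $B=I$, and $\varepsilon$ so small that the right side of (8) exceeds $mp$. Finiteness follows from Theorem 1(i).

For (ii), take $L=1$ and $d=\kappa$. On $\mathcal I=[1,1+\delta]$, the margin is at least $1-e^{-\varepsilon}$, while $p\,m^\star(\mathcal I)\ge\varepsilon^{-(\kappa-1)/2+\delta}$. Choose $\delta$ small and let $\varepsilon\to0$. ∎

**Remark 1.** There are thus plants for which the architecture of [1] cannot tolerate gaps in $[1,1.01]$, although a larger holder tolerates all gaps in $[0.01,100]$. For these plants, Problem 1 of [1] has no solution within that architecture for any $\mathcal L_2$ gain. For small $\varepsilon$, the same obstruction applies to constant-gain controllers built on [2]–[4], whose rank is at most $2p$. It also applies to any class of controllers (4) whose order is bounded in terms of the plant dimensions.

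The rest of this section proves Theorem 2. Constants may depend on $d$, $L$, and $\delta$, but not on $\varepsilon$ or on the controller.

### B. A Self-Similar Norm

Fix an integer $b\ge(144d)^{(d-1)/\delta}$, and let $e_1$ be the first unit vector of $\mathbb R^d$. Split $[-1,1]^{d-1}$ into $b^{d-1}$ congruent cubes. For each center $\alpha$, define
$$D_\alpha=\begin{bmatrix}1&0\\ \alpha&b^{-1}I\end{bmatrix}.$$
Let $O_1,\dots,O_{2d}$ be signed permutation matrices that map the face $\{x_1=1\}$ of $[-1,1]^d$ onto its $2d$ faces.

Label the matrices $D_\alpha,D_\alpha^\top,O_i,O_i^\top$ by the letters $1,\dots,q$, where $q=2b^{d-1}+4d\le3b^{d-1}$. Each is invertible and has spectral norm at most $2\sqrt d$. Multiply them by $\lambda=1/(4q\sqrt d)$ to obtain $M_1,\dots,M_q$, each of norm at most $1/(2q)$.

For a word $w=a_1\cdots a_l$ over $\{1,\dots,q\}$, put $M_w=M_{a_l}\cdots M_{a_1}$. Define
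$$\nu(v)=\sum_w|e_1^\top M_wv|,\qquad M_0=\frac{e_1e_1^\top}{\nu(e_1)},\qquad f(w)=\frac{e_1^\top M_we_1}{\nu(e_1)}.$$
The series converges, and $1\le\nu(e_1)\le2$. The function $\nu$ is a norm because the numbers $e_1^\top O_i^\top v$ include all coordinates of $v$. Splitting words according to their first letter gives
$$\nu(v)=\sum_{a=0}^q\nu(M_av). \tag{9}$$
Moreover,
$$\sum_w|f(w)|=1,\qquad\sum_{|w|=l}|f(w)|\le2^{-l}. \tag{10}$$

Divide each face of $[-1,1]^d$ into $b^{l(d-1)}$ congruent cells. The set $\mathcal X_l$ of their centers consists of the points $x=O_iD_{\alpha_1}\cdots D_{\alpha_l}e_1$. For such a point, let $\pi(x)$ and $\pi'(x)$ be the words of length $l+1$ that spell
$$M_{\pi(x)}=\lambda^{l+1}O_iD_{\alpha_1}\cdots D_{\alpha_l},\qquad M_{\pi'(x)}=M_{\pi(x)}^\top.$$
Distinct pairs $(x,x')$ give distinct concatenations $\pi(x)\pi'(x')$, and
$$f\big(\pi(x)\pi'(x')\big)=\lambda^{2l+2}\langle x,x'\rangle/\nu(e_1). \tag{11}$$

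### C. Construction of the Plant

We first encode the letters as delays of a discrete-time system. We then embed that system in continuous time.

**Discrete-time model.** Fix an integer $g\ge q/\delta$ and set $\tau=Lg+q$. Let $V=(\mathbb R^d)^\tau$, with block injections $U_0,\dots,U_{\tau-1}:\mathbb R^d\to V$. Since $M_q$ is invertible, the equation
$$U_0=\sum_{a=0}^qU_{Lg+a}M_a$$
defines $U_\tau$. Define $\Phi:V\to V$ by $\Phi U_j=U_{j+1}$ for $0\le j<\tau$. This map is onto, hence invertible. Setting $U_j=\Phi^jU_0$ for all $j\ge0$ yields
$$U_j=\sum_{a=0}^qU_{j+Lg+a}M_a. \tag{12}$$

Every element of $V$ can be written uniquely as $\sum_{j=Lg}^{Lg+\tau-1}U_jv_j$. Define its norm $\|\cdot\|_V$ to be $\sum_j\nu(v_j)$. Then
$$\|U_jv\|_V=\nu(v),\qquad 0\le j<Lg+\tau. \tag{13}$$
For $j\ge Lg$ this is the definition. For $j<Lg$ it follows from (9) and (12).

Let $V_0$ be the $Ld$-dimensional space of vectors $v=\sum_{i=0}^{L-1}U_{ig}v_i$. Since $q<g$, the indices $ig+Lg+a$ are distinct. Thus (9) and (12) give $\|v\|_V=\sum_i\nu(v_i)$. If $0\le j\le(L+1)g$, then $ig+j\le2Lg<Lg+\tau$. By (13) and the triangle inequality,
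$$\|\Phi^jv\|_V\le\|v\|_V\qquad\forall v\in V_0,\quad 0\le j\le(L+1)g. \tag{14}$$

**Continuous-time embedding.** Let $V_{\mathbb C}$ be the complexification of $V$. Regard it as a real space, with norm $\|v+\mathrm iv'\|_V=\|v\|_V+\|v'\|_V$. Choose a complex matrix $\Lambda$ with $e^\Lambda=\Phi$, and set
$$\Theta(t)=\cos^{2N_0}(\pi t)\Big(I-\frac{\sin2\pi t}{2\pi}\Lambda\Big)=\sum_{|j|\le N_0+1}\Theta_je^{2\pi\mathrm ijt}.$$
The function $(I-\frac{\sin2\pi s}{2\pi}\Lambda)e^{\Lambda s}$ equals $I$ at $s=0$ and has zero derivative there. Its induced norm is therefore at most $e^{cs^2}$ for $|s|\le1/2$. On the same interval, $\cos\pi s\le e^{-\pi^2s^2/2}$. We can thus fix an integer $N_0\geq1$ such that
$$\|\Theta(s)e^{\Lambda s}\|_V\le1,\qquad|s|\le1/2. \tag{15}$$

Identify $V_{\mathbb C}^{2N_0+3}$ with $\mathbb R^n$, and define
$$A_0=g\operatorname{diag}(\Lambda+2\pi\mathrm ijI)_{|j|\le N_0+1},\qquad\iota v=(v,\dots,v),\qquad\Psi\big((x_j)_j\big)=\sum_j\Theta_jx_j.$$
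Let $C$ be any matrix of full row rank with kernel $\iota V_0$. If $\iota v$ and $A_0\iota v$ both lie in $\ker C$, then $(\Lambda+2\pi\mathrm ijI)v$ does not depend on $j$, so $v=0$. Hence $(A_0,C)$ is observable. By construction,
$$e^{A_0/g}\iota=\iota\Phi,\qquad\Psi e^{A_0t/g}\iota=\Theta(t)e^{\Lambda t},\qquad\Psi\iota=I. \tag{16}$$

**Proof of Theorem 2(i).** For $h\in[0,L+1]$, write $gh=j+s$ with an integer $j\in[0,(L+1)g]$ and $|s|\le1/2$. Since $\Theta$ has period one, (14)–(16) give, for $v\in V_0$,
$$\|\Psi e^{Ah}\iota v\|_V=e^{-\varepsilon h}\|\Theta(s)e^{\Lambda s}\Phi^jv\|_V\le e^{-\varepsilon h}\|\Psi\iota v\|_V.$$
The map $\Psi$ is injective on $\ker C$. Using the norms $\|\Psi x\|_V+\eta|x|$ in (3) and letting $\eta\to0$ proves the claim. ∎

### D. The Rank Bound

We need the fact that the sign of an inner product has no accurate low-rank approximation. The proof is in the Appendix.

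**Lemma 2.** *Let $d\geq2$ and $\eta\in(0,1]$. Let $\Omega:\mathbb S^{d-1}\times\mathbb S^{d-1}\to[-1,1]$ be the kernel of an integral operator of rank $R$. If*
$$\iint\big(|\langle z,z'\rangle|-\langle z,z'\rangle\,\Omega(z,z')\big)\,dz\,dz'\le\eta,$$
*then $R+1\ge c_d\,\eta^{-(d-1)/2}$.*

*Proof of Theorem 2(ii).* Let a reset controller of rank $r$ stabilize on $[1,1+\delta]$, and take a norm as in (6). Choose $\varepsilon_0$ so small that $\gamma:=e^{\varepsilon(L+1)}\le3/2$.

**Step 1: An identity satisfied by every closed loop.** Define $X_jv=(\iota U_jv,0)$. By (5) and (16),
$$e^{\mathbb Ai/g}X_j=e^{-\varepsilon i/g}X_{j+i}\quad(i\ge0),\qquad\mathbb JX_{ig}=X_{ig}\quad(0\le i<L).$$
For $a=0,\dots,q$, set
$$Q_a=e^{\varepsilon(L+a/g)}\,e^{\mathbb A(1+a/g)}\mathbb J\,(e^{\mathbb A}\mathbb J)^{L-1}.$$
All gaps used here lie in $[1,1+\delta]$, so $\|Q_a\|\le\gamma$. Furthermore, $Q_aX_0=X_{Lg+a}$. Hence (12) becomes
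$$X_0=\sum_{a=0}^qQ_aX_0M_a.$$

Substitute this identity repeatedly into its terms with $a\ge1$. With $Q_w=Q_{a_1}\cdots Q_{a_l}$, we obtain
$$X_0=\sum_{|w|<l}Q_wQ_0X_0M_0M_w+\sum_{|w|=l}Q_wX_0M_w.$$
The last sum is $O((\gamma/2)^l)$ and vanishes as $l\to\infty$. Applying the result to $e_1$ gives
$$\xi_0=\sum_wf(w)\,Q_wQ_0\xi_0,\qquad\xi_0:=X_0e_1\neq0. \tag{17}$$

**Step 2: The closed loop approximates the sign of $f$.** Scale the norm so that $\|\xi_0\|=1$. Let $\ell$ be a functional of norm one with $\ell(\xi_0)=1$, and put
$$\varphi(w)=\gamma^{-|w|-1}\ell(Q_wQ_0\xi_0)\in[-1,1].$$
By (17), $\sum_wf(w)\varphi(w)\gamma^{|w|+1}=1$. Together with (10), this yields
$$\sum_w\big(|f(w)|-f(w)\varphi(w)\big)\le\sum_{l\ge0}2^{-l}(\gamma^{l+1}-1)=\frac{4(\gamma-1)}{2-\gamma}\le c\varepsilon. \tag{18}$$
Every term on the left is nonnegative.

For $x,x'\in\mathcal X_l$, define $\Omega_l(x,x')=\varphi(\pi(x)\pi'(x'))$. Keep only these words in (18) and apply (11). Since $\lambda^{-1}\le12\sqrt d\,b^{d-1}$ and $|\mathcal X_l|=2d\,b^{l(d-1)}$,
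$$\frac1{|\mathcal X_l|^2}\sum_{x,x'}\big(|\langle x,x'\rangle|-\langle x,x'\rangle\Omega_l(x,x')\big)\le c\varepsilon(144d)^l. \tag{19}$$

**Step 3: The rank of $\Omega_l$ is small.** Let $\mathcal U$ be the range of $\mathbb J-I$, so that $\dim\mathcal U\le r$. Define
$$\mathcal Y_s=(\mathbb R^n\times\{0\})+\sum_{j=0}^se^{\mathbb Aj/g}\,\mathcal U.$$
Then $\mathbb J\mathcal Y_s\subset\mathcal Y_s$ and $e^{\mathbb Aj/g}\mathcal Y_s\subset\mathcal Y_{s+j}$. Since $\xi_0\in\mathcal Y_0$, all vectors $Q_{\pi'(x')}Q_0\xi_0$ belong to $\mathcal Y_s$ with $s=g(L+1)(l+2)$. The entry $\Omega_l(x,x')$ is the value of the functional $\gamma^{-2l-3}\,\ell\circ Q_{\pi(x)}$ at this vector. Therefore
$$\operatorname{rank}\Omega_l\le n+r\big(1+g(L+1)(l+2)\big). \tag{20}$$
This bound does not involve the controller order.

**Step 4: The rank of $\Omega_l$ is large.** For $z\in\mathbb S^{d-1}$, let $\bar z=z/|z|_\infty$. Let $[z]\in\mathcal X_l$ be the center of the cell containing $\bar z$, which is unique almost everywhere. Each cell corresponds to a spherical set of measure at most $c_d/|\mathcal X_l|$. Also,
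$$|\langle\bar z,\bar z'\rangle-\langle[z],[z']\rangle|\le2d\,b^{-l}.$$
For $|\omega|\le1$, the function $t\mapsto|t|-t\omega$ is nonnegative, positively homogeneous, and 2-Lipschitz. Moreover, $\langle z,z'\rangle$ is $\langle\bar z,\bar z'\rangle$ times a factor in $(0,1]$. By (19), the kernel $\Omega_l([z],[z'])$ thus satisfies the inequality in Lemma 2 with
$$\eta=c\big(\varepsilon(144d)^l+b^{-l}\big).$$

Take $l=\lceil\log_b(1/\varepsilon)\rceil$. Our choice of $b$ gives $\eta\le c\varepsilon^{1-\delta/(d-1)}$, which is below one for small $\varepsilon$. Lemma 2 and (20) then imply
$$n+1+c\,r\big(1+\log(1/\varepsilon)\big)\ge c'\varepsilon^{-(d-1)/2+\delta/2}$$
for some $c'>0$. Decreasing $\varepsilon_0$ if necessary gives (8). ∎

**Remark 2.** The plants constructed here have large order and many outputs, and the number of copies grows as their margin tends to zero. For fixed $\kappa$ and $T_2<2T_1$, (7) shows that a vanishing margin is unavoidable. The lower bound does not cover nonlinear controllers or gains scheduled by a timer.

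## V. Example

The unicycle of [1] is
$$\dot x_1=x_2,\qquad\dot x_2=-0.01x_2+u,\qquad\dot x_3=x_1,\qquad y=(x_1,x_3).$$
The algorithm of [1], which also imposes an $\mathcal L_2$ gain, is reported to be feasible for $T_2$ up to $1.6$. Here $\kappa=1$, so Theorem 1 shows that extra copies cannot help with stabilization. Consider the following controller with $m=n_c=1$:
$$\dot x_c=-3x_c-3\hat y_1-\hat y_2,\qquad u=-2.99x_c-3\hat y_1-\hat y_2,\qquad\dot{\hat y}=(x_c,\hat y_1).$$
The error $x_2-x_c$ decays as $e^{-0.01t}$. The error $y-\hat y$ is driven by it and is cleared at each sample. When both errors vanish, the plant has characteristic polynomial $(s+1)^3$. This controller therefore stabilizes on every interval $[T_1,T_2]$.

## VI. Conclusion

For linear controllers with constant matrices, the dimension of the holding device is a resource that controller order cannot replace. One copy of the measurement suffices when one state is unmeasured. With $\kappa\ge2$ unmeasured states and $T_2<2T_1$, the worst-case holder dimension grows with the inverse margin at the sharp exponent $(\kappa-1)/2$. We have not determined the exponent for $T_2\ge2T_1$, the smallest plant order for which a second copy helps, or whether copies help for single-output plants.

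## Appendix

### A. Proof of Lemma 1

Let $m=\lceil r/p\rceil+1$. Padding a rank factorization with zeros, write
$$Jz+Gy=\Gamma_0(J_0z+G_0y),$$
where $J_0$ and $G_0$ have $(m-1)p$ rows. For $s_1\in\mathbb R^p$ and $s_2\in\mathbb R^{(m-1)p}$, define
$$Zz=(0,-J_0z),\qquad\Gamma(s_1,s_2)=\Gamma_0(s_2-\Delta_{m-1}s_1+G_0s_1).$$
Then $Jz+Gy=\Gamma(\Delta_my-Zz)$.

Add a state $\zeta\in\mathbb R^{mp}$ with $\dot\zeta=-\mu\zeta$, and replace the jumps by
$$z^+=z+\Gamma s,\qquad\zeta^+=\zeta+(I-Z\Gamma)s,\qquad s=\Delta_my-Zz-\zeta.$$
The change of coordinates $\hat y=Zz+\zeta$, $x_c=z-\Gamma\hat y$ is invertible. It gives $\hat y^+=\Delta_my$ and $x_c^+=x_c$, so the new controller has the form (2).

The new jump matrix does not depend on $\mu$. As $\mu\to\infty$, the transition matrix of $(\xi,\zeta)$ over one jump and one gap converges, uniformly in $h\in\mathcal I$, to
$$\begin{bmatrix}e^{\mathbb Ah}\mathbb J&\Xi(h)\\0&0\end{bmatrix},$$
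with $\Xi$ bounded on $\mathcal I$. By (6), this limit is a uniform strict contraction for the norm $\|\xi\|+\beta|\zeta|$ when $\beta$ is large. The same therefore holds for all sufficiently large $\mu$. ∎

### B. Proof of Lemma 2

Write $t=\langle z,z'\rangle$. Since $|\Omega|\le1$, we have $|t|-t\Omega=|t|\,|\operatorname{sgn}t-\Omega|$. The set $\{|t|\le\sqrt\eta\}$ has measure at most $c_d\sqrt\eta$. Splitting the integral along this set gives
$$\iint|\operatorname{sgn}t-\Omega|^2\le4c_d\sqrt\eta+2\sqrt\eta. \tag{21}$$

The operator with kernel $\operatorname{sgn}\langle z,z'\rangle$ multiplies each spherical harmonic of odd degree $j$ by a number of modulus
$$c_d\,\frac{\Gamma(j/2)}{\Gamma((j+d)/2)}\ge c_d'\,j^{-d/2},$$
where $\Gamma$ now denotes Euler's function. This is the multiplier formula for the hemispherical transform [13]. For $d=2$, it is the Fourier series of a square wave.

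For odd $j$, the harmonics of odd degree at most $j$ span a space of dimension
$$\binom{j+d-1}{d-1}\ge\frac{j^{d-1}}{(d-1)!}.$$
Let $j$ be the least odd integer with $j^{d-1}\ge2(d-1)!\,(R+1)$. Then $j\le c_d(R+1)^{1/(d-1)}$.

By the Schmidt–Eckart–Young theorem, the left side of (21) is at least the sum of the squared singular values of the sign kernel beyond the first $R$. Hence it is at least
$$\frac{j^{d-1}}{2(d-1)!}\,(c_d')^2j^{-d}\ge c_d\,(R+1)^{-1/(d-1)}.$$
Comparing with (21) proves the lemma. ∎
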